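# Broadening of Zero Modes under Haar-Rotated Perturbations: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kieburg, Mielke and Splittorff found that a fixed number $\nu$ of zero modes of a large Hermitian matrix broaden into a $\nu\times\nu$ Gaussian ensemble under a Haar-rotated perturbation. We give an elementary proof under their three conditions: the perturbation is traceless, has diverging stable rank, and is weak relative to the non-zero spectrum. One argument covers all ten Altland–Zirnbauer classes, with the matrix and the perturbation in the same class. The original statement needs two corrections. In the Wigner–Dyson classes the broadened modes have a deterministic shift, which vanishes for a symmetric unperturbed spectrum but can otherwise exceed their width. In classes CI and DIII the variance is larger by a factor of eight.

## I. Introduction

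Exact zero modes spread out when the symmetry protecting them is weakly broken. For the Wilson–Dirac operator at small lattice spacing they follow a Gaussian random matrix ensemble whose size is the number of modes [3]. Kieburg, Mielke and Splittorff [1] traced this to a general mechanism, valid in all ten symmetry classes [2]; see [4] for a non-Hermitian extension. Their model is

$$K=A+\alpha\,USU^\dagger ,\qquad A=A'\oplus 0_\nu , \tag{1}$$

where $A$ and $S$ are fixed Hermitian $N\times N$ matrices, $A'$ is invertible, $\alpha>0$, and $U$ is Haar distributed. Let $U_2$ consist of the $\nu$ rows of $U$ belonging to the zero modes, and put $S_3=U_2SU_2^\dagger$. Their result has two parts: the former zero modes are described by $\alpha S_3$, and $S_3$ becomes Gaussian as $N\to\infty$.

In [1] the first part is argued by discarding a term in a Schur complement. The second is derived from regularised matrix integrals and a saddle point expansion, separately for three families of classes. Our proof uses neither method.

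* For the decoupling we expand the characteristic polynomial in principal minors. One inequality, used twice, bounds all corrections by a geometric series.
* For the Gaussian limit we write $S_3$ as a Gaussian quadratic form conditioned on another one. The pair has an explicit characteristic function, and the class enters only through a variance.

The Gaussian limit has predecessors in special cases. For class A, weak convergence is contained in the work of Olshanski and Vershik on orbital measures [5]. Meckes and Meckes [6] treat classes A and AI by Stein's method, with an error bound that is small when the stable rank of $S$ is much larger than $\sqrt N$. Benaych-Georges, Guionnet and Maïda [7] obtain finite GUE and GOE statistics for outliers by orthonormalising independent vectors and applying a limit theorem for quadratic forms. We use that idea too, and our conditioning is the probabilistic form of the delta function by which [1] represents the Haar measure.

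The decoupling argument also borrows ideas. Bordenave, Chafaï and García-Zelada [8] locate eigenvalues through second moments of the principal minor expansion, for independent entries. For Haar rotations this expansion is familiar from finite free convolution [9, 10]. Our Lemma 1 extends a Cauchy estimate for elementary symmetric polynomials of centred variables [11, 12]. The centring of resolvents comes from free probability [13], which also describes the locations of outliers in (1) [14]. None of these results is assumed below.

Section II identifies the scales and shows that a shift must be added to the statement of [1]. Section III states the theorem and proves the decoupling, and Section IV proves the Gaussian limit. Section V compares the outcome with [1], and Section VI concludes.

## II. Estimates of Scales

We write $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$. For $S\ne0$ the relevant quantities are

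$$\sigma=\frac{\alpha\|S\|_2}{N},\qquad q=\frac{\|S\|_2}{\|S\|_{\rm op}},\qquad \varepsilon=\frac{\alpha\|S\|_{\rm op}\|A'^{-1}\|_2}{\sqrt N}\ \ge\ \sigma\|A'^{-1}\|_2 . \tag{2}$$

Here $\sigma$ is the typical size of an entry of the perturbation, and $q^2$ is the stable rank of $S$. Heuristically, second order perturbation theory contributes a mean $-\sigma^2\operatorname{Tr}A'^{-1}$ and fluctuations of size $\sigma^2\|A'^{-1}\|_2$. The condition $\varepsilon\to0$ of [1] makes the fluctuations $o(\sigma)$, but not the mean.

An exact example shows that the mean matters. Take $U\in{\rm U}(N)$, $A=1-ee^\dagger$ for a unit vector $e$, and a traceless $S$ with $S^2=1$. Put $T=USU^\dagger$ and $x=e^\dagger Te=S_3$, so that $\mathbb Ex^2=1/(N+1)$. The plane spanned by $e$ and $Te$ is invariant under $K$. On it, $K$ has trace $1$ and determinant $\alpha x-\alpha^2$. Hence the small eigenvalue solves

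$$\lambda(1-\lambda)=\alpha x-\alpha^2 . \tag{3}$$

For $\alpha=N^{-1/4}$ we have $q\to\infty$ and $\varepsilon\to0$, as [1] requires. Yet $\lambda=-(1+o(1))N^{-1/2}$ in probability, while $\sigma=N^{-3/4}$. The term discarded in Eq. (III.25) of [1] can therefore dominate the term that is kept.

## III. Preparations

Throughout, $N$ is large and $C$ denotes constants depending at most on $\nu$.

### A. Symmetry Classes

Each class consists of a real vector space $\mathcal H_N$ of Hermitian matrices and a compact group $\mathcal K$ acting on it by conjugation. Quaternions are written as complex $2\times2$ matrices, and all sizes and traces refer to this representation. The $\tau_i$ are the Pauli matrices.

| Classes | Field $\mathbb F$ | $\mathcal H_N$ | $\gamma$ | Cell $J$ |
|---|---|---|---|---|
| A, AI, AII | $\mathbb C,\mathbb R,\mathbb H$ | Hermitian over $\mathbb F$ | $1,\frac12,\frac12$ | $1,\ 1,\ 1_2$ |
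| B/D, C | $\mathbb R,\mathbb H$ | $i\times$ anti-Hermitian over $\mathbb F$ | $\frac12$ | $\tau_2,\ \tau_3$ |
| AIII, BDI, CII | $\mathbb C,\mathbb R,\mathbb H$ | chiral, $W\in\mathbb F$-matrices of size $p\times n$ | $1,\frac12,\frac12$ | $\tau_1,\ \tau_1,\ \tau_1\otimes1_2$ |
| CI, DIII | $\mathbb C$ | chiral, $p=n$, $W^T=\pm W$ | $\frac12$ | $\tau_1,\ \tau_2\otimes\tau_2$ |

The first row contains the Wigner–Dyson classes. "Chiral" means of the form $\begin{pmatrix}0&W\\W^\dagger&0\end{pmatrix}$ with $p+n=N$. In the first two rows $\mathcal K$ is the unitary group over $\mathbb F$. It consists of the unitary matrices $\operatorname{diag}(V_1,V_2)$ over $\mathbb F$ in the third row, and $\operatorname{diag}(V,\bar V)$ in the fourth.

The zero modes occupy a set $Z$ of $\nu$ coordinates compatible with this structure, so that $S_3\in\mathcal H_\nu$. In the chiral classes, fixed numbers $p'$ and $n'$ of them lie in the two blocks. Reference [1] leaves the symmetry of $A$ open. We take $A\in\mathcal H_N$, as in all its examples, so that $K$ belongs to the class. The matrix $A$ may have further symmetries which $S$ breaks.

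We use the classical normal forms, namely the spectral theorem and the singular value, Takagi and Youla decompositions [15]. They say that every $T\in\mathcal H_N$ is $\mathcal K$-conjugate to

$$t_1J\oplus t_2J\oplus\cdots\oplus0,\qquad t_a\in\mathbb R, \tag{4}$$

with the cell $J$ of size $d\le4$ given in the table. Elements of $\mathcal K$ permute the cells. Outside the Wigner–Dyson classes they also change the sign of any single $t_a$, and $\operatorname{Tr}J=0$. In the Wigner–Dyson classes the last zero block is absent.

Diagonalising every cell in the same way gives eigenvectors $e_{a,j}$, $1\le j\le d$, with eigenvalues $t_{a,j}=\pm t_a$. The sign depends only on $j$. Call a complex array $r$ **$\mu$-balanced** if

$$\sum_{a,j}|r_{a,j}|^2\le\mu^2\qquad\text{and}\qquad\Big|\sum_a r_{a,j}\Big|\le\mu\quad\text{for each }j .$$

For traceless $T$ we note two consequences of (4).

1. *The normal form can be chosen with $\|T\|_2$-balanced eigenvalues.* In the Wigner–Dyson classes $\sum t_a=0$. In the others we choose the signs, using that the average of $(\sum\pm t_a)^2$ is $\sum t_a^2$.
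2. *We have $\mathbb E\,UTU^\dagger=0$.* Average (4) over permutations in the first case and over signs in the second.

### B. Conditions and Main Result

The conditions (III.13)–(III.15) of [1] are

$$\text{(C1)}\ \ \operatorname{Tr}S=0,\qquad\text{(C2)}\ \ q\to\infty,\qquad\text{(C3)}\ \ \varepsilon\to0 .$$

Define $v>0$ by

$$v^2=\frac{\operatorname{Tr}S^2}{\gamma N^2}\ \ \text{(non-chiral)},\qquad v^2=\frac{\operatorname{Tr}S^2}{2\gamma pn}\ \ \text{(chiral)}. \tag{5}$$

**Theorem.** *Fix a class and $\nu$, and in the chiral case also $p',n'$. In (1), let $A,S\in\mathcal H_N$ with $S\neq0$, let $U$ be Haar distributed on $\mathcal K$, and let $N\to\infty$.*

*(a) Under (C1) and (C3) there are deterministic real numbers*

$$c=-(1+o(1))\,\sigma^2\operatorname{Tr}A'^{-1} \tag{6}$$

*with the following property. Let $\lambda_1\le\dots\le\lambda_\nu$ be the $\nu$ eigenvalues of $K$ closest to $c$, and let $x_1\le\dots\le x_\nu$ be the eigenvalues of $\alpha S_3$. Then $(\lambda_j-c-x_j)/\sigma\to0$ in probability. The distance from $c$ to the remaining eigenvalues, divided by $\sigma$, tends to infinity in probability.*

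*(b) Under (C1) and (C2), the matrix $S_3/v$ has for large $N$ a continuous density on $\mathcal H_\nu$. It converges uniformly to the probability density proportional to $\exp(-\operatorname{Tr}X^2/2)$. This part involves only $S$ and $U_2$, and puts no restriction on $p/n$.*

*Under all three conditions, the numbers $(\lambda_j-c)/(\alpha v)$ converge jointly in law to the ordered eigenvalues of this Gaussian ensemble.*

In the chiral classes, invertibility of $A'$ forces $p-p'=n-n'$, so that $p,n=N/2+O(1)$. Thus $\alpha v/\sigma$ has a positive limit in every class, and the last assertion follows from (a) and (b).

### C. Sums of Minors

For a set $I$ of indices $i=(a,j)$, write $r_I=\prod_{i\in I}r_i$.

**Lemma 1.** *Let $r$ be $\mu$-balanced and $k\ge1$. Let $X_I$, $|I|=k$, be random variables whose joint law is invariant under permutations of the cell label $a$. Then*

$$\Big\|\sum_{|I|=k}r_IX_I\Big\|_{L^2}\le\Big(\frac{C\mu}{\sqrt k}\Big)^k\max_I\|X_I\|_{L^2}.$$

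*Proof.* By homogeneity take $\mu=\sqrt k$. The square of the left side is

$$\sum_{I,I'}r_I\bar r_{I'}\,\mathbb E X_I\bar X_{I'} .$$

A pair $(I,I')$ cuts out of each cell a pattern $\omega=(E,E')$ of two subsets of $\{1,\dots,d\}$. By invariance, the expectation depends only on the numbers $n_\omega$ of cells carrying each pattern $\omega\ne(\emptyset,\emptyset)$. There are at most $(k+1)^{4^d}\le C^k$ such lists of numbers. It therefore suffices to bound by $C^k$ the sum of $r_I\bar r_{I'}$ over the pairs with a given list.

That sum is the coefficient of $\prod_\omega y_\omega^{n_\omega}$ in $\prod_af_a$, where

$$f_a=1+\sum_{\omega=(E,E')\neq(\emptyset,\emptyset)}y_\omega\prod_{j\in E}r_{a,j}\prod_{j\in E'}\bar r_{a,j}.$$

By Cauchy's estimate, it is enough to bound $|\prod_af_a|$ when all $|y_\omega|=1$. Let $\ell_a$ be the part of $f_a$ linear in $r,\bar r$, and let $\rho_a=\max_j|r_{a,j}|$. Then

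$$|f_ae^{-\ell_a}|\le e^{C\rho_a^2},$$

since the left side is $1+O(\rho_a^2)$ for $\rho_a\le1$ and at most $e^{C\rho_a}$ otherwise. Balance gives $|\sum_a\ell_a|\le2d\mu$ and $\sum_a\rho_a^2\le\mu^2$. Hence $|\prod_af_a|\le e^{2d\mu+C\mu^2}\le C^k$. ∎

We first apply this to the eigenvalues of the perturbation.

**Lemma 2.** *Let $T\in\mathcal H_N$ be traceless, with $p,n\ge N/3$ in the chiral classes. For every complex $N\times k$ matrix $V$ with orthonormal columns,*

$$\|\det(V^\dagger UTU^\dagger V)\|_{L^2}\le\big(C\sqrt k\,\|T\|_2/N\big)^k .$$

*Proof.* By Haar invariance, take $T$ in balanced normal form. The Cauchy–Binet formula gives

$$\det(V^\dagger UTU^\dagger V)=\sum_{|I|=k}t_IX_I,\qquad X_I=\big|\det(V^\dagger Ue_i)_{i\in I}\big|^2 .$$

Lemma 1 applies, because multiplying $U$ on the right by a cell permutation preserves its law. It remains to show that $\|X_I\|_{L^2}\le(Ck/N)^k$. The inequalities of Hadamard and Hölder give

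$$\mathbb EX_I^2\le\max_i\mathbb E|V^\dagger Ue_i|^{4k}.$$

Split $e_i$ into its chiral blocks, if any, and for $\mathbb F=\mathbb R$ into real and imaginary parts. There are at most four pieces. Each is mapped by $U$ to a uniform point on a sphere of radius at most $1$, in a real subspace of dimension at least $N/3$.

Write a uniform unit vector in such a subspace as $u=g/|g|$, with $g$ standard Gaussian. Then $u$ and $|g|$ are independent. Since $V^\dagger$ is a contraction of real rank at most $2k$,

$$\mathbb E|V^\dagger u|^{4k}=\frac{\mathbb E|V^\dagger g|^{4k}}{\mathbb E|g|^{4k}}\le\frac{\mathbb E(\chi^2_{2k})^{2k}}{(N/3)^{2k}}\le\Big(\frac{18k}{N}\Big)^{2k}.$$

The triangle inequality in $L^{4k}$ completes the proof. ∎

The case $k=1$ and polarisation give, for the same matrices $T$,

$$\mathbb E\|U_2TU_2^\dagger\|_2^2\le C\|T\|_2^2/N^2 . \tag{7}$$

### D. The Secular Equation

We now prove part (a). Put $B=\alpha USU^\dagger$, so that $\|B\|_2=N\sigma$. An index set as a subscript on a matrix denotes the principal submatrix. In particular $B_Z=\alpha S_3$.

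**Centring.** Let $m=\operatorname{Tr}A'^{-1}/(N-\nu)$. If $m=0$, as always happens outside the Wigner–Dyson classes, this step just sets $c=0$ and $\tilde B=B$.

In general, Cauchy–Schwarz gives $|m|\,\|B\|_{\rm op}\le2\varepsilon$. For real $c$ with $|c|\le\|B\|_{\rm op}$, consider

$$\tilde B=\frac{B-c}{1+m(B-c)}=B-c-\frac{m(B-c)^2}{1+m(B-c)} . \tag{8}$$

Its trace is deterministic and continuous in $c$. It is non-negative at $c=-\|B\|_{\rm op}$ and non-positive at $c=\|B\|_{\rm op}$. Choose $c$ so that it vanishes. The trace of (8) then reads

$$Nc=-(1+O(\varepsilon))\,m\,(\|B\|_2^2+Nc^2).$$

Since $|mc|\le2\varepsilon$, we get $c=-(1+O(\varepsilon))\,m\|B\|_2^2/N$, which is (6). It follows that $\sqrt N|c|\le C\varepsilon\|B\|_2$, and (8) gives $\|\tilde B-B\|_2\le C\varepsilon\|B\|_2$.

Each of $B$, $\tilde B$ and $\tilde B-B$ has the form $UTU^\dagger$ with a deterministic traceless $T\in\mathcal H_N$. Indeed, the Wigner–Dyson spaces are closed under real functions of a matrix. By (7),

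$$\mathbb E\|B_Z\|_2^2\le C\sigma^2,\qquad\mathbb E\|\tilde B_Z-B_Z\|_2^2\le C\varepsilon^2\sigma^2. \tag{9}$$

**Expansion.** Conjugate by an element of $\mathcal K$ acting trivially on $Z$ to put the traceless matrix $A'^{-1}-m$ in balanced normal form. This changes neither $S_3$, the spectrum of $K$, nor the law of $U$. We work in the resulting eigenbasis of $A'$, with eigenvalues $\beta_i$.

Fix $R\ge2$ and let $z\in\mathbb C$ with $|z|\le2R\sigma$. By (2), $|z|\,\|A'^{-1}\|_2\le1/2$ for large $N$. Define

$$r_i=\frac1{\beta_i-z}-m=\Big(\frac1{\beta_i}-m\Big)+\frac{z}{\beta_i(\beta_i-z)} .$$

The first terms are $\|A'^{-1}\|_2$-balanced. The moduli of the second terms sum to at most $2|z|\,\|A'^{-1}\|_2^2\le\|A'^{-1}\|_2$. So $r$ is $(2\varepsilon/\sigma)$-balanced.

The definition of $\tilde B$ gives the factorisation

$$K-c-z=\big[A-z+(1-m(A-z))\tilde B\big]\,\big[1+m(B-c)\big].$$

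Divide each row $i\notin Z$ of the first factor by $\beta_i-z$, and expand in principal minors of $\tilde B$:

$$\begin{aligned}F(z)&:=\frac{\det(K-c-z)}{\det(A'-z)\,\det(1+m(B-c))}\\&=\sum_{Z'\subseteq Z}(-z)^{\nu-|Z'|}(1+mz)^{|Z'|}\sum_{I\cap Z=\emptyset}r_I\det\tilde B_{I\cup Z'} .\end{aligned} \tag{10}$$

The function $F$ is holomorphic on our disc. Its zeros there are the eigenvalues of $K-c$, with multiplicity.

The terms with $I=\emptyset$ sum to $\det((1+mz)\tilde B_Z-z)$. For $|I|=k\ge1$ and $|Z'|=l\le\nu$, Lemma 2 gives

$$\|\det\tilde B_{I\cup Z'}\|_{L^2}\le(C\sigma\sqrt{k+l})^{k+l}\le\sigma^l(C\sigma\sqrt k)^k ,$$

with a larger $C$ on the right. For fixed $Z'$, the joint law of these minors is invariant under permutations of the cells of $A'$. So Lemma 1 applies a second time, and the powers of $\sqrt k$ cancel. Since $|mz|\le4R\varepsilon$, we obtain

$$\big\|F(z)-\det((1+mz)\tilde B_Z-z)\big\|_{L^2}\le CR^\nu\sigma^\nu\sum_{k\ge1}(C\varepsilon)^k=o(\sigma^\nu), \tag{11}$$

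uniformly in $z$.

**Location of the zeros.** Cauchy's formula on $|z|=2R\sigma$ turns (11) into a bound on the expected supremum over $|z|\le R\sigma$. Together with (9), this yields

$$\sup_{|\zeta|\le R}\Big|\sigma^{-\nu}F(\sigma\zeta)-\prod_{j=1}^\nu\Big(\frac{x_j}{\sigma}-\zeta\Big)\Big|\longrightarrow0\quad\text{in probability}. \tag{12}$$

Fix $0<\eta<1$. With probability at least $1-C/R^2-o(1)$, all $|x_j|/\sigma\le R-1$ and the supremum in (12) is less than $\eta^\nu$. Outside the open discs of radius $\eta$ about the points $x_j/\sigma$, the product has modulus at least $\eta^\nu$.

By Rouché's theorem, each connected component of the union of these discs contains as many zeros of $F(\sigma\zeta)$ as points $x_j/\sigma$. There are no other zeros in $|\zeta|\le R$. Thus exactly $\nu$ eigenvalues of $K$ lie within $R\sigma$ of $c$, and they satisfy $|\lambda_j-c-x_j|\le2\nu\eta\sigma$. As $R$ and $\eta$ are arbitrary, part (a) follows. ∎

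## IV. Central Limit Theorem for Matrices

### A. Gaussian Quadratic Forms

The following lemma is the classical Fourier proof of a local limit theorem [16], applied to quadratic forms.

**Lemma 3.** *For each $N$, let $g$ be a standard Gaussian vector in a real Euclidean space. Let $\xi$ be a random vector in a Euclidean space of fixed dimension, given by*

$$\langle\theta,\xi\rangle=\langle g,L_\theta g\rangle-\operatorname{Tr}L_\theta$$

*with symmetric operators $L_\theta$. Suppose that $\xi$ has identity covariance and that $\|L_\theta\|_{\rm op}\le\delta_N|\theta|$, where $\delta_N\to0$. Then for large $N$ the vector $\xi$ has a continuous density, which converges uniformly to the standard Gaussian density.*

*Proof.* The eigenvalues $\ell_i$ of $L_\theta$ satisfy $2\sum\ell_i^2=\operatorname{Var}\langle\theta,\xi\rangle=|\theta|^2$. For fixed $\theta$, the characteristic function is therefore

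$$\varphi(\theta)=\prod_j e^{-i\ell_j}(1-2i\ell_j)^{-1/2}=\exp\big(-|\theta|^2/2+O(\delta_N|\theta|^3)\big).$$

Fix $\delta>0$. Once $\delta_N\le\delta$, concavity of $\log(1+4t)$ on $[0,\delta^2|\theta|^2]$ gives

$$|\varphi(\theta)|=\prod_j(1+4\ell_j^2)^{-1/4}\le(1+4\delta^2|\theta|^2)^{-1/(8\delta^2)} .$$

For small $\delta$ the right side is integrable. Dominated convergence and Fourier inversion finish the proof. ∎

### B. Gaussian Limit for All Ten Classes

We now prove part (b). Let $\mathcal G$ be the real vector space of $\nu\times N$ matrices with the same field and block structure as $U_2$, with inner product $\operatorname{Re}\operatorname{Tr}G^\dagger G'$. Let $\mathcal P$ be the space of Hermitian $\nu\times\nu$ matrices with that structure. For a standard Gaussian $G\in\mathcal G$, put

$$M=GG^\dagger\in\mathcal P,\qquad Y=GSG^\dagger\in\mathcal H_\nu .$$

Right multiplication by $\mathcal K$ preserves both $M$ and the law of $G$. It is transitive on the elements of $\mathcal G$ with orthonormal rows. Hence $M^{-1/2}G$ has the law of $U_2$ and is independent of $M$. We may thus take

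$$Y=M^{1/2}S_3M^{1/2},\qquad S_3\ \text{independent of}\ M. \tag{13}$$

Since $\mathbb ES_3=0$, the matrix $Y$ is centred and uncorrelated with $M$.

**The variance.** For $H\in\mathcal H_\nu$ and $P\in\mathcal P$, the traces $\operatorname{Tr}HY$ and $\operatorname{Tr}PM$ are the quadratic forms of the symmetric operators

$$L_HG=HGS,\qquad L'_PG=PG .$$

The operator $L_H$ does preserve $\mathcal G$. In classes B/D and C the two factors $i$ combine to a sign, and in the chiral classes the two exchanges of blocks cancel. In CI and DIII, if $X$ is the upper block of $H$ and $G=\operatorname{diag}(V,\bar V)$, the blocks of $HGS$ are $X\bar VW^\dagger$ and $X^\dagger VW$. They are complex conjugates because $X$ and $W$ have the same symmetry.

For $T=1$ or $T=S^2$, the covariance of the entries of $G$ gives $\mathbb E\,GTG^\dagger=2\gamma(\operatorname{Tr}T)\,1$. In the chiral classes this holds in each diagonal block, and each block of $H^2$ or $S^2$ carries half the trace. Set $w=2\gamma N$ in the non-chiral classes and $w=2\gamma\sqrt{pn}$ in the chiral ones. Then

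$$(\mathbb EM)^{1/2}S_3(\mathbb EM)^{1/2}=wS_3, \tag{14}$$

and

$$\operatorname{Var}\operatorname{Tr}HY=2\|L_H\|_2^2=2\operatorname{Tr}\big(H^2\,\mathbb E\,GS^2G^\dagger\big)=w^2v^2\operatorname{Tr}H^2 . \tag{15}$$

Here $w^2v^2$ equals $4\gamma\operatorname{Tr}S^2$ in the non-chiral classes and $2\gamma\operatorname{Tr}S^2$ in the chiral ones.

**The joint limit.** Both operators satisfy $\|L\|_{\rm op}\le\sqrt2\,\|L\|_2/q$.

* For $L_H$, this follows from (15) and $\|L_H\|_{\rm op}\le\|H\|_2\|S\|_{\rm op}$.
* The operator $L'_P$ acts column by column, so each eigenvalue has multiplicity at least $N$, or $\min(p,n)$ in the chiral classes. Both numbers are at least $\frac12\operatorname{rank}S\ge q^2/2$.

Moreover, $2\operatorname{Tr}L_HL'_P$ is the covariance of the two forms, and so it vanishes. Therefore

$$\|L_H+L'_P\|_{\rm op}\le\frac2q\,\|L_H+L'_P\|_2 .$$

Let $\Gamma$ be the covariance operator of $M$ on $\mathcal P$. It is invertible because $L'_P\ne0$ for $P\neq0$. Lemma 3, with $\delta_N=\sqrt2/q$, applies to

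$$\xi=\Big(\frac{Y}{wv},\ \Gamma^{-1/2}(M-\mathbb EM)\Big),$$

and also to its second component alone. Their densities $f(X,y)$ and $f_2(y)$ are continuous and converge uniformly to standard Gaussian densities.

**Conditioning.** Put $M_y=\mathbb EM+\Gamma^{1/2}y$. For continuous $h$ of compact support, (13) gives

$$\int h(X)f(X,y)\,dX=f_2(y)\;\mathbb E\,h\Big(\frac{M_y^{1/2}S_3M_y^{1/2}}{wv}\Big)$$

for almost every $y$ near $0$. Both sides are continuous in $y$, so equality holds at $y=0$. By (14), the density of $S_3/v$ is $f(X,0)/f_2(0)$. This converges uniformly to the standard Gaussian density on $\mathcal H_\nu$, which proves part (b) and the theorem. ∎

## V. Scaling and Examples

**When the shift disappears.** By (6), $c=0$ whenever $\operatorname{Tr}A'^{-1}=0$. This is automatic in the seven classes outside the Wigner–Dyson family. It also holds for any $A$ with symmetric spectrum, and so in every example with zero modes in [1]. More generally, $c$ may be omitted whenever $\sigma\operatorname{Tr}A'^{-1}\to0$. In all these cases part (a) is the decoupling asserted in [1].

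For instance, let $A'$ have eigenvalues $\pm1/N,\pm2/N,\dots$, and let $\|S\|_{\rm op}$ be of order one. Then (C3) becomes $\alpha=o(N^{-1/2})$, the scaling which [1] relates to lattice QCD.

**The widths.** In the variable $S'=NS_3/\|S\|_2$ of [1], Eq. (5) gives the weight $\exp(-\gamma\operatorname{Tr}S'^2/2)$ in the non-chiral classes and $\exp(-\gamma pn\operatorname{Tr}S'^2/N^2)$ in the chiral ones. These agree with [1] in eight classes.

For CI and DIII we obtain $\exp(-\operatorname{Tr}S'^2/8)$, whereas Section IV C of [1] has $\exp(-\operatorname{Tr}S'^2)$. As a direct check, take class CI with $\nu=2$ and $W=\operatorname{diag}(s_l)$. The off-diagonal entry of $S_3$ is $\sum_ls_lu_l^2$, with $u$ uniform on the unit sphere of $\mathbb C^p$. Its mean squared modulus is $\operatorname{Tr}S^2/(p(p+1))$, which is asymptotic to $v^2$ as (5) predicts.

**The role of the Haar measure.** Part (b) needs only $U_2$ to be Haar distributed. Part (a) averages over all of $\mathcal K$, as does Eq. (III.21) of [1], and a hypothesis on $U_2$ alone would not suffice.

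To see this, modify the example of Section II so that $A'$ has both eigenvalues $+1$ and $-1$. Keep $U_2$, but rotate the other rows of $U$ so that $Te-xe$ lies in the eigenspace $\pm1$, with the sign chosen by a fair coin. The same two-dimensional calculation places the small eigenvalue at $\mp(1+o(1))\alpha^2$. No deterministic centre then exists on the scale $\sigma$.

## VI. Conclusion

For the model (1), with $A$ and $S$ in a common symmetry class and under the three conditions of [1], a fixed number of zero modes broaden into the Gaussian ensemble of that class, centred at the point (6). The decoupling comes from two applications of Lemma 1, and the Gaussian density from one characteristic function.

The decoupling uses the Haar measure only through invariance under permutations and sign changes of cells, and through moment bounds for single rotated vectors. This may be a starting point for the non-uniform distributions of eigenvectors proposed for study in [1]. We have not treated those here.

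## References

[1] M. Kieburg, A. Mielke and K. Splittorff, *Universal broadening of zero modes: a general framework and identification*, arXiv:1902.01733. Equation numbers refer to the arXiv version.

[2] A. Altland and M. R. Zirnbauer, Phys. Rev. B **55**, 1142 (1997).

[3] P. H. Damgaard, K. Splittorff and J. J. M. Verbaarschot, Phys. Rev. Lett. **105**, 162002 (2010).

[4] M. Kieburg, A. Mielke, M. Rud and K. Splittorff, Phys. Rev. E **101**, 032117 (2020).

[5] G. Olshanski and A. Vershik, *Ergodic unitarily invariant measures on the space of infinite Hermitian matrices*, Amer. Math. Soc. Transl. Ser. 2 **175**, 137 (1996).

[6] E. S. Meckes and M. W. Meckes, *Random matrices with prescribed eigenvalues and expectation values for random quantum states*, arXiv:1711.02710.

[7] F. Benaych-Georges, A. Guionnet and M. Maïda, *Fluctuations of the extreme eigenvalues of finite rank deformations of random matrices*, arXiv:1009.0145.

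[8] C. Bordenave, D. Chafaï and D. García-Zelada, *Convergence of the spectral radius of a random matrix through its characteristic polynomial*, arXiv:2012.05602.

[9] A. Marcus, D. A. Spielman and N. Srivastava, *Finite free convolutions of polynomials*, arXiv:1504.00350.

[10] N. Gilliers and A. Pettenello, *Second moments associated with finite free multiplicative convolution*, arXiv:2608.24352.

[11] B. Roos, Proc. Amer. Math. Soc. **143**, 1785 (2015).

[12] Y. Han and J. Niles-Weed, *Approximate independence of permutation mixtures*, arXiv:2408.09341; *Elementary symmetric polynomial inequalities for centered vectors and matrices*, arXiv:2607.23836.

[13] U. Haagerup, *On Voiculescu's R- and S-transforms for free non-commuting random variables*, Fields Inst. Commun. **12**, 127 (1997).

[14] S. T. Belinschi, H. Bercovici, M. Capitaine and M. Février, *Outliers in the spectrum of large deformed unitarily invariant models*, arXiv:1412.4916.

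[15] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. (Cambridge University Press, 2013); L. Rodman, *Topics in Quaternion Linear Algebra* (Princeton University Press, 2014).

[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Section XV.5.
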